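# Sharp bounds on the conditioning of progressive hedging penalties for multi-stage stochastic integer programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Christiansen, Dandurand, Eberhard and Oliveira analysed a penalty-based form of progressive hedging for two-stage stochastic mixed-integer programs with relatively complete recourse. They showed that local minima of its limiting regularisation are feasible, and suggested an extension to more stages. We determine how far this property extends when all scenarios use positive multiples of one smooth, strongly convex, stagewise monotone penalty. With mixed-integer variables, it fails at three stages for every such penalty. With $T\ge3$ stages and $n$ binary variables per node, it can be secured only by an ill-conditioned penalty. For quadratic penalties, the infimum of the condition numbers that suffice is exactly $n(n+1)^{T-3}$. For general penalties and $n\ge 3$ it is $\Theta(nT^3)$, and it is asymptotic to $nT^3/(9j_*^2)$ as $n,T\to\infty$, where $j_*$ is the first positive zero of the Bessel function $J_{-1/3}$. The lower bounds hold for all scenario weights, and yield instances on which the algorithm with bounded multipliers never reaches consensus. The upper bounds use strongly unequal scenario weights and give finite convergence to a feasible solution.

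**Keywords** Multi-stage stochastic integer programming · Progressive hedging · Gauss–Seidel methods · Condition number

**Mathematics Subject Classification** 90C15 · 90C11 · 90C25

## 1 Introduction

Progressive hedging (PH) [1] solves a stochastic program one scenario at a time and penalises disagreement between scenarios that share a node of the scenario tree. It was designed for convex multi-stage problems, and has long been applied as a heuristic to stochastic mixed-integer programs (SMIPs) [2, 3]. Guarantees for SMIPs have come from modified methods, which compute dual bounds [4] or embed PH in branch-and-bound [5]. For the related penalty alternating direction methods, limit points are partial minimisers of a weighted measure of infeasibility, and need not be feasible [6]. Examples in which Gauss–Seidel iterations stall under a nonsmooth penalty appear in [7].

Christiansen et al. [8] give a theory of feasibility for two stages. They view PH with restricted multiplier updates as a Gauss–Seidel method for a continuous regularisation of the SMIP, built from a general smooth penalty $\psi$ and scenario weights $\pi_s$. Infeasible local minima are confined to neighbourhoods that vanish as the penalty coefficient grows [8, Proposition 17], and local minima of the limiting regularisation are feasible [8, Theorem 36(3)]. The authors indicate that their formulation is suited to a multi-stage generalisation [8, Section 2 and Remark 1], without stating one.

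We show that such a generalisation forces $\psi$ to order the stages lexicographically, and we compute the cost of doing so. The cost is measured by the condition number $\kappa(\psi)$, the ratio of the smoothness and strong convexity moduli. For $T\ge3$ stages, $n$ binary variables per node and relatively complete recourse, the thresholds are as follows.

| Penalty | Threshold for $\kappa$ | Result |
|---|---|---|
| Fixed, and quadratic or separable | $n(n+1)^{T-3}$ | Theorem 11 |
| Fixed, of general form ($n\ge3$) | $\Theta(nT^3)$, and $\sim nT^3/(9j_*^2)$ as $n,T\to\infty$ | Theorem 14 |
| Quadratic, changing with the iteration | $n(T-2)$ | Theorem 16 |

Below these values, with multipliers subject to a prescribed bound, some instance stalls the algorithm for every choice of penalty coefficients and scenario weights, including adaptive choices. Above them, a suitable penalty and suitable weights produce a feasible solution in finitely many iterations as the penalty coefficient grows. For $n=100$ and $T=10$, a fixed quadratic penalty needs $\kappa>10^{16}$, whereas a fixed non-quadratic one achieves $\kappa<10^4$. The general penalties admitted in [8] therefore have an exponential advantage over the quadratics used in practice.

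Two further results delimit the theory. If continuous variables are allowed, no fixed penalty works (Theorem 6). For fixed quadratic penalties, an exponential lower bound survives unrestricted multiplier updates, provided that the scenario penalty coefficients grow geometrically (Theorem 15). All of these results concern the feasibility of this family of methods. They do not address solution quality, or the difficulty of finding a feasible solution by other means. To our knowledge, no such thresholds were known.

Some ingredients have precedents. Our hard instances adapt Example 1 of [8]. Geometric weights are the classical way to encode lexicographic preferences [9]. Our non-quadratic penalty uses Moreau smoothing in the form given in [10]. Lemma 12 is related to the bounds of Samakhoana and Grimmer [11, 12] for smoothing the maximum function; its hypotheses involve only values on a cube, and no closeness to a given function. The passage from a Riccati recursion to a Rayleigh quotient is a standard device of Sturm–Liouville theory.

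Section 2 introduces the framework. Section 3 constructs infeasible local minima, and Section 4 shows how lexicographic penalties exclude them. Section 5 derives the thresholds, and Section 6 concludes. Two technical proofs are in Appendix A.

## 2 Basic concepts and the algorithmic framework

Fix $n\ge1$ and a scenario tree with $T\ge3$ stages. All leaves lie in stage $T$, and every other node has at least two children. Let $S$ be the set of scenarios, $S_v$ the set of those passing through node $v$, and $N:=T-1$.

At a node $v$ of stage $t\le N$, a decision is chosen from a set $X_v(x_1,\dots,x_{t-1})\subseteq\mathbb R^n$ described by linear and integrality constraints. Let $K_s\subseteq\mathbb R^{nN}$ contain the decision sequences that are feasible along scenario $s$. Last-stage decisions are not shared, so we minimise them out, as in [8, Section 6]. This leaves a cost $f_s:K_s\to\mathbb R$.

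A consensus vector $z$ assigns $z_v\in\mathbb R^n$ to each non-leaf node, and $z_s\in\mathbb R^{nN}$ is its restriction to scenario $s$. We call $z$ *feasible* if $z_s\in K_s$ for all $s$. A family $\mathbf x=(x_s)_{s\in S}$ *agrees at* $v$ if all scenarios in $S_v$ make the same decision there.

**Assumption 1** Each $K_s$ is non-empty and compact. Relatively complete recourse holds: a sequence of decisions feasible up to and including node $v$ extends to an element of $K_s$ for every $s\in S_v$.

Every instance below satisfies Assumption 1. An instance is *binary* if $K_s\subseteq\{0,1\}^{nN}$ for all $s$. We write $u=(u_1,\dots,u_N)$ for the stage blocks of $u\in\mathbb R^{nN}$, and $e_{t,i}$ for the unit vectors. A block is identified with the vector supported on that block.

**Assumption 2** The penalty $\psi:\mathbb R^{nN}\to\mathbb R$ satisfies the following.

1. $\psi\ge0$ and $\psi(0)=0$.
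2. Multiplying a non-zero block $u_t$ by a factor in $[0,1)$ strictly decreases $\psi(u)$.
3. $\psi$ is strongly convex with modulus $m>0$, and $\nabla\psi$ is Lipschitz with modulus $L$.

We set $\kappa(\psi):=L/m$, using the best moduli.

This is the stagewise version of the *integer compatible regularisation function* (ICRF) of [8, Assumption 2], and we keep that name. The Lipschitz condition is added so that $\kappa(\psi)$ is finite. It follows that
$$\tfrac m2\|u\|^2\le\psi(u)\le\tfrac L2\|u\|^2. \tag{1}$$
We call $\psi$ *separable* if it is a sum of functions of single coordinates.

Scenario weights always satisfy $\pi_s>0$ and $\sum_s\pi_s=1$. The *consensus point* of $\mathbf x$ is
$$Z(\mathbf x;\psi,\pi):=\operatorname*{argmin}_z\sum_{s\in S}\pi_s\psi(z_s-x_s).$$
It is unique by strong convexity.

**Lemma 3** *Let $\psi$ be an ICRF.*

1. *The block gradients satisfy $m\|u_t\|\le\|\nabla_t\psi(u)\|\le L\|u_t\|$.*
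2. *If $\mathbf x$ agrees at $v$, its consensus point takes the common value at $v$.*
3. *If $\psi(u)=\frac12u^\top Wu$ with $W$ symmetric, then $W$ is block diagonal, and the consensus point at each node $v$ is the $\pi$-weighted mean of the decisions of $S_v$.*

**Proof** With the other blocks fixed, $\psi$ is minimised at $u_t=0$, so $\nabla_t\psi$ vanishes there. Part 1 follows from Assumption 2(3). It also shows that $W$ is block diagonal, which gives Part 3. Part 2 follows from Assumption 2(2). □

### 2.1 The Gauss–Seidel iteration

Algorithm 1 is the multi-stage form of the iteration in [8], started from the individual scenario optima. Unless stated otherwise, $\psi^k=\psi$ for all $k$, as in [8].

**Algorithm 1** Multi-stage block Gauss–Seidel method

1. Choose $x_s^0\in\operatorname{argmin}_{K_s}f_s$ for each $s$, and set $z^0=Z(\mathbf x^0;\psi^0,\pi^0)$.
2. For $k=1,2,\dots$, choose multipliers $\lambda^k$, a coefficient $\rho^k>0$ and weights $\pi^k$, and compute
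$$x_s^k\in\operatorname*{argmin}_{x\in K_s}\ f_s(x)+\langle\lambda_s^k,x\rangle+\rho^k\pi_s^k\,\psi^k(z_s^{k-1}-x),\qquad z^k=Z(\mathbf x^k;\psi^k,\pi^k).$$

A run *stalls* if $\mathbf x^k=\mathbf x^0$ for all $k$ and $\mathbf x^0$ fails to agree at some node. The *limiting regularisation* is
$$\phi^\infty(z):=\sum_{s\in S}\pi_s\min_{x\in K_s}\psi(z_s-x).$$

**Definition 1** An ICRF $\psi$ is *safe* if there are weights $\pi$ such that, in every binary instance, every local minimum of $\phi^\infty$ is feasible.

Let $D_t$ be the set of non-zero vectors in $\{0,\pm1\}^{nN}$ supported on stage $t$. Let $E_t$ be the set of vectors in $\{0,\pm1\}^{nN}$ supported on stages $t,\dots,N$. Define
$$b_t:=\max_{w\in E_t}\psi(w),\qquad b_{N+1}:=0.$$

## 3 Infeasible local minima of the regularisation

With three or more stages, agreement at later nodes can hold a disagreement at an earlier node in place.

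**Lemma 4** *Let $\psi$ be an ICRF, $v$ a node of stage $t$, and $d\ne0$ a vector supported on stage $t$. Partition $S_v$ into non-empty sets $A$ and $B$. Suppose that points $\bar x_s\in K_s$ satisfy the following.*

(a) *They agree at every node other than $v$. At $v$ they equal some $p$ on $A$, and $p+d$ on $B$.*

(b) *Each set $K_s\setminus\{\bar x_s\}$ is compact. For every $x$ in it, setting block $t$ of $\bar x_s-x$ to zero gives a vector $r$ with $\psi(r)\ge\max\{\psi(d),\psi(-d)\}$.*

*Then:*

1. *For every $\pi$, the point $\bar z=Z(\bar{\mathbf x};\psi,\pi)$ is an infeasible strict local minimum of $\phi^\infty$.*
2. *Let $\Lambda\ge0$, and suppose that $f_s(x)-f_s(\bar x_s)>\Lambda\|x-\bar x_s\|$ for all $s$ and all $x\in K_s\setminus\{\bar x_s\}$. Then every run of Algorithm 1 with $\|\lambda_s^k\|\le\Lambda$ stalls, however $\rho^k$ and $\pi^k$ are chosen.*

**Proof** By Lemma 3, $\bar z$ equals the common decision at every node other than $v$. Let $\pi_A,\pi_B$ be the total weights of $A,B$. The block $\zeta=\bar z_v$ minimises
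$$\pi_A\psi(\zeta-p)+\pi_B\psi(\zeta-p-d).$$
At $p+d$ this function equals $\pi_A\psi(d)$. Its derivative there in the direction $-d$ is $-\pi_A\langle\nabla\psi(d),d\rangle<0$. Hence the minimum is less than $\pi_A\psi(d)$, and so $\psi(\zeta-p)<\psi(d)$. By symmetry, $\psi(\zeta-p-d)<\psi(-d)$.

Outside block $t$, the vectors $\bar z_s$ and $\bar x_s$ coincide. Assumption 2(2) and (b) therefore give
$$\psi(\bar z_s-\bar x_s)<\max\{\psi(d),\psi(-d)\}\le\psi(\bar z_s-x)\qquad\text{for all }x\in K_s\setminus\{\bar x_s\}. \tag{2}$$
For $s\notin S_v$ the left-hand side is zero, so (2) holds for all $s$.

By compactness, near $\bar z$ the function $\phi^\infty$ equals $\sum_s\pi_s\psi(z_s-\bar x_s)$. This function has its unique minimum at $\bar z$. The minimum is positive because $\bar{\mathbf x}$ disagrees at $v$, so $\bar z$ is infeasible.

For Part 2, the cost condition gives $\mathbf x^0=\bar{\mathbf x}$. Suppose that $\mathbf x^{k-1}=\bar{\mathbf x}$. Then (2) holds for $z^{k-1}$, whichever weights produced it. Thus $\bar x_s$ uniquely minimises both the penalty term and $f_s+\langle\lambda_s^k,\cdot\rangle$, and $\mathbf x^k=\bar{\mathbf x}$. □

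**Remark 1** Fix $\pi$, and take costs and multipliers as in Part 2. The regularisation at finite $\rho$ is $\sum_s\min_{x\in K_s}\{f_s(x)+\langle\lambda_s,x\rangle+\rho\pi_s\psi(z_s-x)\}$. On a neighbourhood of $\bar z$ that does not depend on $\rho$, it equals $\rho\phi^\infty$ plus a constant. So the multi-stage analogue of [8, Proposition 17] fails as well.

**Proposition 5** *Let $\psi$ be an ICRF, and suppose that*
$$\max\{\psi(d),\psi(-d)\}\le b_{t+1}\quad\text{for some }t<N\text{ and }d\in D_t. \tag{3}$$
*Then $\psi$ is not safe. For each $\Lambda\ge0$ there is a binary instance, with exactly two feasible solutions, on which every run with $\|\lambda_s^k\|\le\Lambda$ stalls.*

**Proof** For $w\in E_{t+1}$, define an instance $I(d,w)$ as follows. Choose a node $v$ of stage $t$. Let $A$ contain the scenarios through its first child, and let $B=S_v\setminus A$. Using positive and negative parts, put $K_s=\{\bar x_s,\hat x_s\}$, where
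$$\begin{aligned}\bar x_s&=d^-+w^+,&\hat x_s&=d^++w^-&&(s\in A),\\ \bar x_s&=d^++w^+,&\hat x_s&=d^-+w^-&&(s\in B).\end{aligned}$$
For $s\notin S_v$, put $K_s=\{0\}$ and $\bar x_s=0$.

In this instance there is one choice, between $d^-$ and $d^+$ at $v$. Every later decision is an affine function of that choice, and the function depends on the child of $v$. Assumption 1 holds, and there are two feasible solutions. Give $\bar x_s$ cost $0$ and $\hat x_s$ cost $G>0$. These are affine functions of the decision at $v$, and can be charged at the last stage.

Now take $w$ with $\psi(w)=b_{t+1}$ and $G>\Lambda\sqrt{nN}$. Lemma 4 applies with $p=d^-$ and $r=w$. □

**Example 1** Let $T=3$, $n=1$ and $\psi=\frac12\|\cdot\|^2$. Impose $x_2=1-x_1$ at the first child of the root, and $x_2=x_1$ at the others. For every $\pi$, the point with root value $\pi_B$ and all second-stage values $1$ is an infeasible strict local minimum.

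Continuous variables allow the disagreement to be arbitrarily small, and then no fixed penalty suffices.

**Theorem 6** *For all $\bar\kappa\ge1$ and $\Lambda\ge0$, there is a mixed-integer instance for which both conclusions of Lemma 4 hold for every ICRF with $\kappa(\psi)\le\bar\kappa$. It uses one continuous variable at the root and one binary variable at each second-stage node.*

**Proof** Fix $0<\varepsilon\le\bar\kappa^{-1/2}$. The root variable is $\xi\in[0,\varepsilon]$, and the second-stage variable is $y\in\{0,1\}$. All other coordinates are fixed at zero. Impose $\xi\le\varepsilon y$ at the first child, whose scenarios form $A$, and $\xi\ge\varepsilon(1-y)$ at the other children. Since $y=1$ is always feasible, Assumption 1 holds.

Each $K_s$ has exactly one point $\bar x_s$ with $y=0$. It has $\xi=0$ on $A$ and $\xi=\varepsilon$ on $B=S\setminus A$. Thus (a) holds with $d=\varepsilon e_{1,1}$. In (b) we have $r=-e_{2,1}$, and (1) gives
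$$\psi(r)\ge m/2\ge L\varepsilon^2/2\ge\psi(\pm d).$$
Take the cost $Gy$ with $G>\sqrt2\Lambda$. □

## 4 Lexicographic penalties and convergence to feasibility

**Definition 2** An ICRF has *property* $(P_t)$ if $\psi(d)>b_{t+1}$ for all $d\in D_1\cup\dots\cup D_t$. It is *lexicographic* if it has $(P_t)$ for $t=1,\dots,N$.

Since $b_t$ is non-increasing in $t$, a penalty is lexicographic exactly when $\psi(d)>b_{t+1}$ for all $t<N$ and $d\in D_t$.

**Definition 3** The weights $\pi$ are *$\eta$-dominated* if each non-leaf node $v$ has a *leader* $s(v)\in S_v$ with $\sum_{s\in S_v\setminus\{s(v)\}}\pi_s\le\eta\,\pi_{s(v)}$.

Such weights exist for every $\eta>0$. At each node, pass the fraction $(1+\eta)^{-1/N}$ of its weight to the first child, and divide the rest among the others. The leader is the scenario that follows first children from $v$ onwards.

**Lemma 7** *Let $\psi$ have $(P_t)$, and let $\bar\kappa\ge1$. There are $\eta,\Gamma>0$ such that the following holds for every binary instance and all $\eta$-dominated $\pi$.*

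*Let $x_s\in K_s$ agree at all nodes of stages before $t$. Let $z=Z(\mathbf x;\psi',\pi)$ for an ICRF $\psi'$ with $\kappa(\psi')\le\bar\kappa$. Then any points $x'_s\in K_s$ satisfying*
$$\psi(z_s-x'_s)<\min_{x\in K_s}\psi(z_s-x)+\Gamma\qquad(s\in S)$$
*agree at all nodes of stages $1,\dots,t$.*

**Proof** For each non-leaf node $v$, let $\tilde z_v$ be the decision of $s(v)$ at $v$. Put $\Delta_v=\|z_v-\tilde z_v\|$. The $\pi$-weighted block gradients of the scenarios in $S_v$ sum to zero at $z$. Lemma 3(1), applied to $\psi'$, therefore gives
$$\Delta_v\le\bar\kappa\eta(\Delta_v+\sqrt n).$$
Hence $\Delta_v\le2\bar\kappa\eta\sqrt n$ when $\bar\kappa\eta\le1/2$.

Define $\Gamma>0$ by $2\Gamma=\min\{\psi(d):d\in D_1\cup\dots\cup D_t\}-b_{t+1}$. By continuity, we can choose $\eta$, independently of the instance, so that
$$|\psi(z_s-x)-\psi(\tilde z_s-x)|\le\Gamma/2\qquad\text{for all binary }x.$$

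Fix $s$, and let $v$ be its node in stage $t$. Since $\mathbf x$ agrees at the earlier nodes, the first $t$ blocks of $\tilde z_s$ are those of $x_{s(v)}$. By Assumption 1 they extend to some $x\in K_s$. Then $\tilde z_s-x\in E_{t+1}$ if $t<N$, and $\tilde z_s=x$ if $t=N$. In both cases $\psi(z_s-x)\le b_{t+1}+\Gamma/2$.

On the other hand, suppose that a binary $x$ differs from $\tilde z_s$ in one of the first $t$ blocks. Setting all other blocks of $\tilde z_s-x$ to zero shows that $\psi(z_s-x)\ge b_{t+1}+3\Gamma/2$. Hence each $x'_s$ coincides with $\tilde z_s$ in stages $1,\dots,t$. □

**Theorem 8** *Every lexicographic ICRF is safe. An even ICRF is safe if and only if it is lexicographic.*

**Proof** Let $\psi$ be lexicographic, and choose $\pi$ so that Lemma 7 applies for every $t$ with $\bar\kappa=\kappa(\psi)$. Let $z$ be a local minimum of $\phi^\infty$, and let $x_s$ attain the inner minima at $z$.

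The convex function $z'\mapsto\sum_s\pi_s\psi(z'_s-x_s)$ majorises $\phi^\infty$ and equals it at $z$. It therefore has a local, hence global, minimum at $z$, which means that $z=Z(\mathbf x;\psi,\pi)$. Apply Lemma 7 with $\mathbf x'=\mathbf x$ for $t=1,\dots,N$ in turn. Then $\mathbf x$ agrees everywhere, so $z_s=x_s\in K_s$ for all $s$.

An even ICRF that is not lexicographic satisfies (3), so it is not safe by Proposition 5. □

**Corollary 9** *Let the penalties $\psi^k$ be drawn from a finite family of ICRFs. There are weights $\pi$ such that, for every binary instance and every run with $\pi^k=\pi$, bounded multipliers and $\rho^k\to\infty$, the following holds for all large $k$. If $\psi^{k+t}$ has $(P_t)$ for $t=1,\dots,N$, then $z^{k+N}$ is feasible.*

*In particular, for a fixed lexicographic penalty, all but finitely many iterates are feasible.*

**Proof** Take the smallest $\eta$ and $\Gamma$ supplied by Lemma 7 over the family, and let $\pi$ be $\eta$-dominated. For large $k$, the number $\rho^k\pi_s\Gamma$ exceeds the oscillation of $f_s+\langle\lambda_s^k,\cdot\rangle$ on $K_s$. Each $x_s^k$ then satisfies the inequality in Lemma 7 with $\psi=\psi^k$ and $z=z^{k-1}$. By induction on $t$, the family $\mathbf x^{k+t}$ agrees in stages $1,\dots,t$. □

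**Remark 2** Some imbalance in $\pi$ is unavoidable for even penalties. Suppose that $\pi_A=\pi_B$ in $I(d,w)$, with $w\ne0$. By symmetry, $\bar z_v$ is the midpoint of $d^-$ and $d^+$. The penalties of $\bar x_s$ and $\hat x_s$ are then $\psi(d/2)$ and $\psi(w\mp d/2)>\psi(d/2)$. So $\bar z$ is an infeasible strict local minimum. In particular, equal weights on a binary tree fail for every even ICRF.

## 5 The conditioning of safe penalties

### 5.1 Quadratic and separable penalties

**Lemma 10** *Let $0<\omega\le1$, and let $\psi$ be a quadratic or separable ICRF with $\kappa(\psi)\le\omega n(1+\omega n)^{T-3}$. Then $\max\{\psi(d),\psi(-d)\}\le\omega b_{t+1}$ for some $t<N$ and $d\in D_t$.*

**Proof** Put $a_t=\min_i\max\{\psi(e_{t,i}),\psi(-e_{t,i})\}$ and $\sigma_t=a_t+\dots+a_N$. We have $b_t\ge n\sigma_t$. In the separable case, this follows by choosing the more expensive sign in every coordinate. In the quadratic case, it follows by averaging over all signs, which cancels the cross terms.

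If the conclusion fails, then $a_t>\omega n\sigma_{t+1}$ for all $t<N$, and so $\sigma_t>(1+\omega n)\sigma_{t+1}$. It follows that
$$a_1>\omega n(1+\omega n)^{N-2}a_N.$$
By (1), $a_1\le L/2$ and $a_N\ge m/2$, which contradicts the bound on $\kappa(\psi)$. □

**Theorem 11** *Every quadratic or separable ICRF with $\kappa(\psi)\le n(n+1)^{T-3}$ satisfies (3), and so is not safe. There are lexicographic diagonal quadratics with condition numbers arbitrarily close to $n(n+1)^{T-3}$.*

**Proof** The first claim is Lemma 10 with $\omega=1$. For the second, take $n'>n$ and $\psi(u)=\frac12\sum_t\mu_t\|u_t\|^2$, where $\mu_N=1$ and $\mu_t=n'\sum_{t'>t}\mu_{t'}$. For $t<N$ and $d\in D_t$,
$$\psi(d)\ge\frac{\mu_t}2>\frac n2\sum_{t'>t}\mu_{t'}=b_{t+1}.$$
The condition number is $\mu_1=n'(n'+1)^{T-3}$. □

### 5.2 General penalties

The exponential growth in Theorem 11 comes from adding the contributions of different coordinates. A maximum avoids this, but smoothness limits how closely $\psi$ can imitate one. The next lemma quantifies that limit.

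**Lemma 12** *Let $n\ge3$, and let $\chi:\mathbb R^n\to\mathbb R$ be convex with $\ell$-Lipschitz gradient, $\ell>0$. Suppose that $\chi(0)=0=\min\chi$, that $\chi(e_i)\ge a>0$ for all $i$, and that $\chi\le F$ on $[-1,1]^n$. Then*
$$\frac1a\ge\frac1F+\beta,\qquad\text{where }\beta:=\frac{n-2}{2n\ell}.$$

**Proof** See Appendix A.1. □

For $M\ge2$, define
$$H_M:=\max\left\{\frac{\sum_{h=1}^{M-1}h\,y_h^2}{\sum_{h=1}^{M-1}(y_h-y_{h+1})^2}\ :\ y\in\mathbb R^M\setminus\{0\},\ y_M=0\right\}.$$
In the variables $\delta_h=y_h-y_{h+1}$, this is the largest eigenvalue of the matrix $Q$ with entries $Q_{ij}=\sum_{h\le\min(i,j)}h$, for $1\le i,j<M$. As $Q$ is positive semidefinite, $H_M\le\operatorname{tr}Q=\binom{M+1}3$.

**Lemma 13** *Let $j_*\approx1.866$ be the first positive zero of $J_{-1/3}$. Then $\left|H_M-\frac{4}{9j_*^2}M^3\right|\le3M^2$.*

**Proof** See Appendix A.2. □

**Theorem 14** *Let $n\ge3$.*

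1. *Every ICRF that does not satisfy (3), and hence every safe ICRF, has*
$$\kappa(\psi)\ge1+\frac{(n-1)(n-2)}{4n}\,H_{T-1}.$$
2. *For each integer $R\ge1$, there is an even lexicographic ICRF with*
$$\kappa(\psi)\le1+\Big(1+\frac1R\Big)\frac n4\,H_{T-1+R}.$$

*Consequently, the infimum $\kappa^*(n,T)$ of the condition numbers of safe ICRFs is $\Theta(nT^3)$, and*
$$\frac{\kappa^*(n,T)}{nT^3}\longrightarrow\frac1{9j_*^2}\approx0.0319\qquad\text{as }\min\{n,T\}\to\infty.$$

**Proof** We count stages backwards: *level* $h$ is stage $N+1-h$. Write $u_{(h)}$ and $e_{(h),i}$ for the corresponding block and unit vectors.

*Part 1.* Scale $\psi$ so that $m=1$. Then $\chi=\psi-\frac12\|\cdot\|^2$ is convex and non-negative, $\chi(0)=0$, and $\nabla\chi$ is Lipschitz with modulus $\ell=\kappa(\psi)-1$.

Let $F_h$ be the maximum of $\chi$ over the vectors in $[-1,1]^{nN}$ supported on levels $1,\dots,h$. It is attained at a vertex of this cube, so $b_{N+1-h}\ge F_h+nh/2$.

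Let $1\le h<N$. Since (3) fails, for each $i$ there is a sign for which
$$\chi(\pm e_{(h+1),i})>F_h+\frac{nh-1}2\ge F_h+\frac{(n-1)h}2.$$
In particular $\ell>0$. Restrict $\chi$ to level $h+1$, and reflect coordinates so that all of these signs are positive. Lemma 12 gives
$$\frac1{F_h+(n-1)h/2}\ge\frac1{F_{h+1}}+\beta. \tag{4}$$

Take any $y\in\mathbb R^N$ with $y_N=0$, and put $\delta_h=y_h-y_{h+1}$. By the Cauchy–Schwarz inequality,
$$y_h^2\le\Big(\frac1{F_{h+1}}+\beta\Big)\Big(F_{h+1}y_{h+1}^2+\frac{\delta_h^2}\beta\Big).$$
Combining this with (4), we obtain
$$F_hy_h^2+\frac{n-1}2\,h\,y_h^2\le F_{h+1}y_{h+1}^2+\frac{\delta_h^2}{\beta}.$$
Sum over $h=1,\dots,N-1$. The terms in $F$ telescope and $F_1\ge0$, so
$$\frac{n-1}2\sum_hh\,y_h^2\le\frac1\beta\sum_h\delta_h^2.$$
Maximising over $y$ gives $\frac{n-1}2H_N\le\frac{2n\ell}{n-2}$, as required.

*Part 2.* Let $M=N+R$ and $H=H_M$. The matrix $Q$ has positive entries, so it has a positive eigenvector $(\delta_1,\dots,\delta_{M-1})$ for $H$. Put $y_h=\sum_{i\ge h}\delta_i$ and $\delta_0=0$. The eigenvalue equation reads $H\delta_i=\sum_{h\le i}hy_h$, and hence
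$$\delta_h-\delta_{h-1}=h\,y_h/H. \tag{5}$$
Thus $\delta_h$ increases and $y_h$ decreases. Define
$$c=\frac{nH}2,\qquad\ell=\Big(1+\frac1R\Big)\frac c2,\qquad\alpha_h=\frac{c\,\delta_{h-1}}{y_h}\quad(1\le h\le N).$$
The $\alpha_h$ increase from $\alpha_1=0$. Since $y_h\ge(M-h)\delta_{h-1}\ge R\delta_{h-1}$, we have $\alpha_h\le c/R$, and so $2\ell\ge c+\alpha_h$. For $1\le h<N$, this and (5) give
$$\alpha_{h+1}-\frac{\alpha_{h+1}^2}{2\ell}\ \ge\ \frac{c\,\alpha_{h+1}}{c+\alpha_{h+1}}\ =\ \frac{c\,\delta_h}{y_h}\ =\ \alpha_h+\frac{nh}2. \tag{6}$$

Let $C$ be the convex hull of all the vectors $\pm\alpha_he_{(h),i}$, and set
$$\chi(u)=\max_{g\in C}\Big\{\langle g,u\rangle-\frac{\|g\|^2}{2\ell}\Big\},\qquad\psi(u)=\chi(u)+\tfrac12\|u\|^2. \tag{7}$$
The function $\chi$ is convex and non-negative, and $\chi(0)=0$. Its gradient is the projection of $\ell u$ onto $C$, and so is $\ell$-Lipschitz. Changing the sign of a block leaves $\chi$ unchanged, so by convexity shrinking a block does not increase it. Hence $\psi$ is an even ICRF with $\kappa(\psi)\le1+\ell$.

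If $w\in\{0,\pm1\}^{nN}$ is supported on levels $1,\dots,h$, then $\chi(w)\le\max_{g\in C}\langle g,w\rangle\le\alpha_h$. Therefore $\psi(w)\le\alpha_h+nh/2$. If $d\in\{0,\pm1\}^{nN}$ is non-zero on level $h+1$, choose $g=\pm\alpha_{h+1}e_{(h+1),i}$ in (7) to match a non-zero entry of $d$. By (6),
$$\psi(d)\ge\alpha_h+\frac{nh}2+\frac12.$$
So $\psi$ is lexicographic.

The final claims follow from Theorem 8 and Lemma 13. Take $R=1$ for the order of growth, and $R=\lceil\sqrt T\rceil$ for the limit. □

**Remark 3** The function $\chi$ in (7) is a Moreau envelope:
$$\chi(u)=\min_{u'}\Big\{\max_h\alpha_h\|u'_{(h)}\|_\infty+\frac\ell2\|u-u'\|^2\Big\}.$$
After adding continuous auxiliary variables, the scenario subproblems therefore remain convex mixed-integer quadratic programs. With $R=1$, the condition number is at most $1+\frac n2\binom{T+1}3$.

### 5.3 Multiplier updates and changing penalties

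The theory in [8] requires summable multiplier updates. When the penalty coefficients grow geometrically, removing that restriction does not remove the exponential lower bound. Write $\rho_s^k=\rho^k\pi_s^k$.

**Theorem 15** *Let $\gamma>1$ and $\omega=(\gamma-1)/(\gamma+1)$. Let $\psi$ be a quadratic ICRF with $\kappa(\psi)\le\omega n(1+\omega n)^{T-3}$. There is a binary instance on which Algorithm 1 stalls whenever*
$$\rho_s^{k+1}\ge\gamma\rho_s^k,\qquad\lambda_s^1=0,\qquad\lambda_s^{k+1}=\lambda_s^k-\rho_s^k\nabla\psi(z_s^k-x_s^k)\qquad(s\in S,\ k\ge1).$$

**Proof** Write $\psi(u)=\frac12u^\top Wu$. By Lemma 10, there are $d\in D_t$ and $w\in E_{t+1}$ with $\psi(d)\le\omega\psi(w)$. Use $I(d,w)$ with any $G>0$, and suppose that $\mathbf x^j=\bar{\mathbf x}$ for all $j<k$.

Let $s\in A$. By Lemma 3, $z_s^j-\bar x_s=\theta_jd$ with $0<\theta_j<1$. Also $\hat x_s-\bar x_s=d-w$ and $w^\top Wd=0$. Hence
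$$\langle\lambda_s^k,\hat x_s-\bar x_s\rangle=-2\psi(d)\sum_{j=1}^{k-1}\theta_j\rho_s^j\ge-\frac{2\rho_s^k}{\gamma-1}\psi(d).$$
Moving from $\bar x_s$ to $\hat x_s$ raises the penalty term by at least $\rho_s^k(\psi(w)-\psi(d))$. The subproblem objective therefore rises by at least
$$G+\rho_s^k\big(\psi(w)-\psi(d)/\omega\big)>0.$$
For $s\in B$, replace $d$ by $-d$ and $\theta_j$ by $1-\theta_j$. Thus $\mathbf x^k=\bar{\mathbf x}$. □

For example, the standard penalty $\frac12\|\cdot\|^2$ with $\gamma=1.1$ stalls on a three-stage instance with $n=21$.

A way around the exponential bound is to let the shape of the penalty change during the run.

**Theorem 16** *Consider Algorithm 1 with quadratic ICRFs $\psi^k$ that may depend on $k$.*

1. *For each $\Lambda\ge0$, there is a single binary instance on which every run with $\kappa(\psi^k)\le n(T-2)$ and $\|\lambda_s^k\|\le\Lambda$ stalls.*
2. *For each $\mu>n(T-2)$, there are weights $\pi$ and a periodic sequence of penalties with $\kappa(\psi^k)\le\mu$ that have the following property. On every binary instance, every run with $\pi^k=\pi$, bounded multipliers and $\rho^k\to\infty$ reaches a feasible point.*

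**Proof** For Part 1, use $I(d,w)$ with $d=e_{1,1}$, with $w$ equal to one throughout stages $2,\dots,N$, and with $G>\Lambda\sqrt{nN}$. Since $\|w\|^2=n(T-2)$, inequality (1) gives $\psi^k(d)\le\psi^k(w)$ for all $k$.

If $\mathbf x^{k-1}=\bar{\mathbf x}$, then Lemma 3 gives $z_s^{k-1}-\bar x_s=\theta d$ with $|\theta|<1$. Thus
$$\psi^k(z_s^{k-1}-\bar x_s)<\psi^k(d)\le\psi^k(w)\le\psi^k(z_s^{k-1}-\hat x_s),$$
and $\mathbf x^k=\bar{\mathbf x}$ as in Lemma 4.

For Part 2, the penalty
$$\frac\mu2\sum_{t'\le t}\|u_{t'}\|^2+\frac12\sum_{t'>t}\|u_{t'}\|^2$$
has $(P_t)$, because $\mu>n(N-t)$. Cycle through $t=1,\dots,N$ and apply Corollary 9. □

## 6 Conclusions

The feasibility of local minima established in [8] does not pass unchanged to three stages. For mixed-integer variables, no fixed ICRF preserves it on all instances. For binary variables, an even ICRF preserves it, for suitable weights, exactly when it is lexicographic. This costs a condition number exponential in the number of stages for quadratic penalties, and cubic for general ones.

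Three questions remain open. Our lower bounds assume that all scenarios use multiples of one penalty, so they do not cover weights adapted separately to each scenario and component, as in [7]. They also do not cover classical PH with a constant coefficient and unrestricted multipliers. Finally, we have not determined how much imbalance in the scenario weights the upper bounds require.

## Appendix A: Deferred proofs

### A.1 Proof of Lemma 12

We use the following inequality for convex functions with $\ell$-Lipschitz gradient [13, Theorem 2.1.5]:
$$\chi(y)\ge\chi(x)+\langle\nabla\chi(x),y-x\rangle+\frac1{2\ell}\|\nabla\chi(y)-\nabla\chi(x)\|^2. \tag{A1}$$
Let $g_i=\nabla\chi(e_i)$, with components $g_{ij}$, and let $\Delta=F-a\ge0$.

Taking $x=e_i$ and $y=0$ in (A1) gives $g_{ii}\ge a+g_{ii}^2/(2\ell)$. In particular $g_{ii}\ge a$, and so $g_{ii}\ge a+\beta a g_{ii}$. Equivalently, $1/a\ge1/g_{ii}+\beta$. This proves the lemma if some $g_{ii}\le F$. We may therefore assume that $g_{ii}>a+\Delta$ for all $i$.

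Next take $x=e_i$, $y_i=1$ and $y_j=\operatorname{sign}g_{ij}$ for $j\ne i$. Then (A1) gives $\sum_{j\ne i}|g_{ij}|\le\Delta$. Since $n\ge3$, the average of $g_{ij}$ over ordered pairs $i\ne j$ is at most $\Delta/2$. Moreover,
$$\|g_i-g_j\|^2\ge(g_{ii}-g_{ji})^2+(g_{jj}-g_{ij})^2.$$
Averaging and applying Jensen's inequality, we obtain
$$\frac1{n(n-1)}\sum_{i\ne j}\|g_i-g_j\|^2\ge2\Big(a+\frac\Delta2\Big)^2\ge2aF. \tag{A2}$$

Let $q=\lceil n/2\rceil$, and let $I$ be a uniformly random $q$-element subset of $\{1,\dots,n\}$. Define $y^I\in[-1,1]^n$ by
$$y_j^I=1\quad(j\in I),\qquad y_j^I=-\frac{q-1}{n-q}\quad(j\notin I).$$
For $i\in I$, inequality (A1) gives
$$\Delta\ge\sum_{j\ne i}g_{ij}y_j^I+\frac1{2\ell}\|\nabla\chi(y^I)-g_i\|^2. \tag{A3}$$
Choose $i$ uniformly from $I$. Conditional on $i$, each $y_j^I$ with $j\ne i$ has mean
$$\frac{q-1}{n-1}-\frac{n-q}{n-1}\cdot\frac{q-1}{n-q}=0.$$
So the first term in (A3) has expectation zero. For the second term, every vector $g$ satisfies
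$$\frac1q\sum_{i\in I}\|g-g_i\|^2\ge\frac1{2q^2}\sum_{i,j\in I}\|g_i-g_j\|^2.$$
By (A2), the right-hand side has expectation at least $(1-1/q)aF\ge(1-2/n)aF$. Taking expectations in (A3) yields $F-a\ge\beta aF$. Dividing by $aF$ completes the proof. □

### A.2 Proof of Lemma 13

Let $c_0$ be the maximum of $\int_0^1\tau Y^2\,d\tau\big/\int_0^1(Y')^2\,d\tau$ over non-zero $Y$ in the Sobolev space $W^{1,2}(0,1)$ with $Y(1)=0$. By the Rayleigh principle, $1/c_0$ is the least eigenvalue $\nu$ of
$$-Y''=\nu\tau Y,\qquad Y'(0)=Y(1)=0.$$
The solutions with $Y'(0)=0$ are the multiples of $\sqrt\tau\,J_{-1/3}\big(\frac23\sqrt\nu\,\tau^{3/2}\big)$. Hence $c_0=4/(9j_*^2)$.

For an admissible $Y$, put $\mathcal E=\int_0^1(Y')^2\,d\tau$ and $y_h=Y(h/M)$. Since $|Y|\le\sqrt{\mathcal E}$, the total variation of $\tau Y^2$ is at most $3\mathcal E$. The error bound for Riemann sums and the Cauchy–Schwarz inequality give
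$$\left|\frac1{M^2}\sum_{h=1}^{M-1}h\,y_h^2-\int_0^1\tau Y^2\,d\tau\right|\le\frac{3\mathcal E}M,\qquad M\sum_{h=1}^{M-1}(y_h-y_{h+1})^2\le\mathcal E.$$
Sampling a continuous maximiser shows that $H_M\ge M^3(c_0-3/M)$.

Conversely, interpolate a discrete maximiser linearly, keeping it constant on $[0,1/M]$. The second inequality then holds with equality, and so $H_M\le M^3(c_0+3/M)$. □
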